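# Hardness of Distance Likelihood Maximization via a Single Complete Tuple

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Missing values can be imputed by maximizing the likelihood of their distances to complete tuples. Song and Sun (KDD 2020) show that the decision version is NP-complete when the number $\kappa$ of tuples counted in the likelihood is an input, even for linear distance models. Their proof sketch reduces from 3-SAT with three complete tuples per clause. In this paper, we give a simpler and complete proof, also from 3-SAT. It uses (1) one complete tuple in total, so that no selection of tuples has to be analyzed, and (2) one identity, which settles both directions of the reduction. Hardness for every fixed $\kappa\ge1$ follows as well. As in the original problem, the distance models are given in the input. Membership in NP uses the convention that distances, predictions and likelihood constants are rational numbers available in polynomial time.

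## CCS CONCEPTS

• **Information systems → Data cleaning**; • **Theory of computation → Problems, reductions and completeness**.

## KEYWORDS

Data Imputation; Distance Likelihood; NP-completeness

## 1 INTRODUCTION

Incomplete tuples often lack several values at once, and these values have to be filled consistently. Song and Sun [5] score a filling by its distances to complete tuples. Each complete tuple carries regression models that predict the distance on one attribute from the distances on the others. The $\kappa$ tuples whose models fit best determine the likelihood of the filling. Theorem 1 of [5] states that deciding whether some filling reaches a given likelihood is NP-complete, and it motivates the approximation algorithm of that paper.

### 1.1 Challenges

A reduction to this problem has two issues to handle.

(1) The $\kappa$ best tuples change with the filling. If literals are represented by tuples, as in [5], one must control which tuples are selected under every filling.

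(2) A linear model with Gaussian error rewards a linear equation, whereas a clause is a disjunction. Moreover, every attribute has a model, and all of them contribute to the likelihood.

### 1.2 Proposal

We place the formula in the models rather than in the tuples.

(1) The relation consists of one all-zero tuple. There is nothing to select, and the distances are just the imputed values, rescaled.

(2) Each clause receives an attribute with candidates $1,2,3$, whose model predicts the number of true literals in the clause. The prediction can be met exactly if and only if the clause is satisfied. Each variable receives an attribute with candidates $0,1$, whose model predicts $1/2$ and hence favors neither value.

| | $Z_1$ | $Z_2$ | $Z_3$ | $B_1$ | $B_2$ |
|---|---|---|---|---|---|
| Complete tuple $t_1$ | 0 | 0 | 0 | 0 | 0 |
| Candidates for $t_0$ | 0, 1 | 0, 1 | 0, 1 | 1, 2, 3 | 1, 2, 3 |
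| Imputed value | $z_1$ | $z_2$ | $z_3$ | $b_1$ | $b_2$ |
| Distance to $t_1$ | $z_1$ | $z_2$ | $z_3$ | $b_1/3$ | $b_2/3$ |
| Predicted distance | $1/2$ | $1/2$ | $1/2$ | $\frac{z_1+(1-z_2)+z_3}{3}$ | $\frac{(1-z_1)+z_2+z_3}{3}$ |

**Figure 1: The instance for $(z_1\vee\neg z_2\vee z_3)\wedge(\neg z_1\vee z_2\vee z_3)$**

**Example 1.** *In Figure 1, the assignment $z=(1,1,0)$ makes one literal true in each clause. Imputing $b_1=b_2=1$ meets both clause predictions. The assignment $z=(0,1,0)$ falsifies the first clause, whose predicted distance is then $0$. Since $0$ is not a candidate on $B_1$, an error of at least $1/3$ remains.*

### 1.3 Contribution

Our contributions are the following.

(1) We reprove the NP-completeness theorem of [5] (Theorem 1 in Section 3), under the numerical convention of Section 2.2. The only external result used is the NP-completeness of 3-SAT, which is also the starting point of [5].

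(2) The same proof gives hardness for $\kappa=1$, with a single complete tuple and sparse linear models with small coefficients. It extends to every fixed $\kappa\geq1$ (Corollary 2).

## 2 DISTANCE MODELS AND LIKELIHOOD

In this section, we recall the definitions of [5]. Let $r=\{t_1,\dots,t_n\}$ be a set of complete tuples over a schema $R=(A_1,\dots,A_m)$, and let $t_0'$ be a further tuple. Each attribute $A_k$ has a declared domain $\mathrm{dom}(A_k)$, which may include values absent from $r$, and a distance $\Delta_k$ with values in $[0,1]$. Our reduction needs only numerical attributes, for which

$$\Delta_k(t_0',t_i)=\frac{|t_0'[A_k]-t_i[A_k]|}{\max_{a,b\in\mathrm{dom}(A_k)}|a-b|}.\tag{1}$$

### 2.1 Distance Models

For every $t_i\in r$ and $A_p\in R$, a *distance model* $h_{ip}$ predicts the distance on $A_p$ from the distances on the remaining attributes. Its error on $t_0'$ is

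$$\varepsilon_{ip}=\Delta_p(t_0',t_i)-h_{ip}\big((\Delta_k(t_0',t_i))_{k\ne p}\big).$$

The model is *linear* if $h_{ip}$ is a constant term plus a linear combination of its arguments. Each model also has an error variance $\sigma_{ip}^2>0$.

### 2.2 Distance Likelihood

With Gaussian errors, the log likelihood of $t_0'$ with respect to $t_i$ is

$$\mathcal L(t_0'\mid t_i)=\sum_{p=1}^m\left(\lambda_{ip}-\frac{\varepsilon_{ip}^2}{2\sigma_{ip}^2}\right),\qquad \lambda_{ip}=-\frac{\log(2\pi\sigma_{ip}^2)}{2}.\tag{2}$$

For $1\le\kappa\le n$, the *distance likelihood* $\mathcal L(t_0'\mid r)$ is the sum of the $\kappa$ largest of the $n$ numbers $\mathcal L(t_0'\mid t_i)$.

*Numerical convention.* Likelihoods are evaluated and compared in [5] without regard to precision. We make this convention explicit. Input numbers are rationals in binary. The constant $\lambda_{ip}$, which depends only on the variance, is stored with the model as such a number. Distances and predictions are rationals computable in polynomial time. Only membership in NP relies on this convention, and hardness also holds with exact logarithms (Section A.1).

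## 3 HARDNESS VIA A SINGLE COMPLETE TUPLE

In this section, we state the problem and the results. The proofs are in Section A.

### 3.1 Problem Statement

An incomplete tuple $t_0$ comes with a list of candidates $\mathsf{can}(t_0[A_k])\subseteq\mathrm{dom}(A_k)$ for each attribute. On a complete attribute, the list holds only the observed value. An *imputation* $t_0'$ takes one value from each list.

**Problem 1 (Imputation checking [5, Problem 2]).** *The input consists of $t_0$ with its candidate lists, a relation $r$ with its distance models, a number $\kappa$ and a threshold $\ell$. The question is whether some imputation $t_0'$ has $\mathcal L(t_0'\mid r)\ge\ell$.*

### 3.2 Hardness Analysis

The first sentence of the following theorem is Theorem 1 of [5]. The second is what the simpler proof adds.

**Theorem 1.** *Under the convention of Section 2.2, imputation checking with $\kappa$ as an input is NP-complete, even for linear models. It is already NP-hard when $\kappa=|r|=1$, every attribute has at most three candidates, all variances are $1/2$, and every model is linear in at most three distances with coefficients in $\{0,\pm\frac13,\frac12,\frac23,1\}$. (The proof is in Section A.1.)*

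In particular, finding an imputation of maximum likelihood is NP-hard.

**Example 2 (Example 1 continued).** *Give all five models variance $1/2$, and let $\lambda$ be their common constant in Formula 2. The threshold is $\ell=5\lambda-\frac34$. The imputation $(1,1,0,1,1)$ has likelihood exactly $\ell$. The best imputation with $z=(0,1,0)$ is $(0,1,0,1,2)$, and its likelihood is $\ell-\frac19$.*

Repeating the complete tuple shows that no fixed choice of $\kappa$ removes the hardness.

**Corollary 2.** *Under the same convention, imputation checking with linear models is NP-complete for every fixed $\kappa\ge1$. (The proof is in Section A.2.)*

## 4 RELATED WORK

Table 1 compares our reduction with the sketch in [5, Section A.1], the only earlier proof of the theorem that we know of.

**Table 1: Reductions from 3-SAT with $w$ variables and $v$ clauses**

| | Song and Sun [5] | This paper |
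|---|---|---|
| Complete tuples | $3v$ | $1$ |
| Attributes | $w+v+1$ | $w+v$ |
| Literals encoded by | tuples | model coefficients |
| Role of $\kappa$ | part of the input | fixed to $1$ |
| Models and threshold | not given in the sketch | explicit |
| Equivalence | stated | one identity (Formula 4) |

*Imputation-based.* The problem, the theorem, the choice of 3-SAT and the use of variable and clause attributes come from [5], as does the routine argument for membership in NP. An earlier imputation problem, which maximizes the filling under similarity rules, is shown NP-hard by Song et al. [6]. Its objective is not a likelihood.

*Detection-based.* Maximizing a Gaussian likelihood over a finite alphabet is known to be hard in other settings. Verdú [7] proves this for multiuser detection. Our proof exposes a discrete least squares problem of the same kind inside the likelihood of one tuple, but does not use his result.

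*Equation-based.* Writing a clause as a linear equation with a bounded slack is a textbook device, used for instance in the reduction from 3-SAT to subset sum [2, Section 34.5.5]. Enforcing equations by squared penalties is equally standard [4]. We claim neither idea. Our observation is that the models of a single tuple can express these penalties directly.

## 5 CONCLUSIONS

In this paper, we prove the NP-completeness of imputation checking with one complete tuple and one identity. The hardness arises from combining candidates across attributes, and persists for every fixed $\kappa$. As in [5], the models are inputs, and we make no separate claim about models fitted to $r$ by a particular learning procedure.

## A PROOFS

### A.1 Proof of Theorem 1

*Membership.* An imputation is a certificate. We evaluate Formula 2 for each $t_i\in r$, add the $\kappa$ largest results and compare the sum with $\ell$, all in polynomial time.

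*Construction.* We reduce from 3-SAT, which is NP-complete [1, 3]: given clauses $C_1,\dots,C_v$, each with at most three literals over variables $z_1,\dots,z_w$, decide whether some $z\in\{0,1\}^w$ satisfies them all. The number of true literals in $C_j$ is the affine function

$$s_j(z)=\sum_{k:\,z_k\in C_j}z_k+\sum_{k:\,\neg z_k\in C_j}(1-z_k).\tag{3}$$

Thus $z$ satisfies $C_j$ if and only if $s_j(z)\in\{1,2,3\}$.

Take the $m=w+v$ attributes below, all missing in $t_0$. Let $r$ consist of the tuple $t_1=(0,\dots,0)$, and let $\kappa=1$. We write an imputation as $t_0'=(z_1,\dots,z_w,b_1,\dots,b_v)$. Its distances to $t_1$ are given by Formula 1.

| Attribute | Domain | Candidates | Distance to $t_1$ | Model |
|---|---|---|---|---|
| $Z_k$, $1\le k\le w$ | $\{0,1\}$ | $\{0,1\}$ | $z_k$ | $1/2$ |
| $B_j$, $1\le j\le v$ | $\{0,1,2,3\}$ | $\{1,2,3\}$ | $b_j/3$ | $s_j(z)/3$ |

Each model is linear in the distances on at most three other attributes, and has coefficients as stated in the theorem. Give every model variance $1/2$, so that all $\lambda_{1p}$ have a common value $\lambda$, and set $\ell=m\lambda-w/4$. The construction takes polynomial time.

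*Correctness.* Since $(z_k-\frac12)^2=\frac14$ for both candidates, Formula 2 gives

$$\mathcal L(t_0'\mid r)=m\lambda-\sum_{k=1}^w\Big(z_k-\frac12\Big)^2-\sum_{j=1}^v\Big(\frac{b_j}{3}-\frac{s_j(z)}{3}\Big)^2=\ell-\frac19\sum_{j=1}^v\big(b_j-s_j(z)\big)^2.\tag{4}$$

Hence $\mathcal L(t_0'\mid r)\ge\ell$ if and only if $b_j=s_j(z)$ for all $j$. Such candidates $b_j\in\{1,2,3\}$ exist if and only if $z$ satisfies every clause. Therefore some imputation reaches $\ell$ exactly when the formula is satisfiable. ∎

*Remark on exact logarithms.* Formula 4 holds for any value of $\lambda$, including the exact value $-\frac12\log\pi$. It also shows that every likelihood is either $\ell$ or at most $\ell-\frac19$. So any threshold in $(\ell-\frac19,\ell]$ gives the same answer, and a rational one is computable in polynomial time from $O(\log m)$ bits of $\log\pi$.

### A.2 Proof of Corollary 2

Membership is as above. For hardness, take $\kappa$ copies of $t_1$ together with its models. To make the copies distinct, add an attribute $I$ with domain $\{0,\dots,\kappa\}$, on which $t_0$ has the observed value $0$ and the $i$-th copy has value $i$. The model of the $i$-th copy for $I$ is the constant $i/\kappa$ with variance $1/2$, so its error is always zero. All other models ignore $I$.

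All $\kappa$ copies are counted, and each contributes $\lambda$ plus the value in Formula 4. Hence the threshold $\kappa(\ell+\lambda)$ is reached if and only if the formula is satisfiable. ∎
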